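# Sharp Bounds on the Size of Finite State Abstractions for Partially Observable Safety Problems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid abstraction of Lesser and Oishi uses on the order of $(N/\varepsilon)^m$ states to certify accuracy $\varepsilon$ for a partially observable safety problem with horizon $N$ and continuous dimension $m$. We determine how many states are needed to reproduce the safety probability of every policy within relative error $\varepsilon$. Our abstractions may let a transition depend on the current observation and the previous input, and they include the grid as a special case.

Put $L=\log(N/\varepsilon)$. For a switched affine system with nondegenerate Gaussian process noise, whose compact safe set and its one-step images span at most $R$ noise standard deviations, $O\big((R\sqrt L+L/\log(2+L/R^2))^m\big)$ states per mode suffice, and safety is never overestimated. An example shows that this order is optimal once $L$ exceeds a multiple of $\log 2R$.

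We also find the leading constant for a fixed single-mode system with invertible dynamics and sensor matrices, nondegenerate Gaussian sensor noise, two distinct inputs and a safe set with interior. As $L\to\infty$, uniformly in $N\ge4$ and $\varepsilon\le1/2$, the least number of states is
$$\frac{1+o(1)}{m!}\left(\frac{L}{\log\big(L^3/\min\{N+L,L^2\}\big)}\right)^m .$$

## I. Introduction

A controller that protects a physical plant rarely sees the state of that plant. It acts on noisy measurements, and its probability of keeping the plant safe can seldom be computed exactly. The usual remedy is to compute with a finite model. The number of states of that model is the dimension of every vector that the solver stores, so one would like to know how small it can be.

Lesser and Oishi [1] gave such a model for partially observable stochastic hybrid systems, extending the grids used under full observation [2], [3]. Their error bound is proportional to the horizon and to the cell diameter, so it calls for on the order of $(N/\varepsilon)^m$ cells. They also point out that the grid may overestimate safety. Bounds governed by a cell diameter remain in use in recent work on partial observation [4].

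Faster approximations are known for related problems. They include piecewise polynomials for fully observed verification [5], Markov chains on quadrature nodes [6], truncated expansions of the Gaussian kernel [7], and the trapezoidal rule [8]. The closest sharp result is that of Ma, Wu and Yang [9]. They find the order of the number of components needed to approximate a one-dimensional Gaussian location mixture, and their rate for compact support is the function $\Psi$ in (4) below. Their problem has no dynamics, and its components must be Gaussian.

Lower bounds on the size of a hidden state model classically come from the rank of a matrix indexed by pasts and futures [10], [11]. Such a bound need not be attained with nonnegative probabilities [12]. Lower bounds on the memory of a controller [13] concern a different resource. To our knowledge, no matching bounds were known for abstractions of the problem in [1].

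We make three contributions.

First, for the systems of [1] we construct abstractions whose size is polylogarithmic in $N/\varepsilon$ and which bound the safety of every policy from below. Their size is optimal in the worst case, up to a factor depending on the dimension and the number of modes, when $L$ exceeds a multiple of $\log 2R$.

Second, and mainly, we determine the leading constant for every single-mode system satisfying Assumption 1 below. The constant depends only on the dimension and on the size of $N$ relative to $L$. At short horizons, sensor noise reduces the number of states by a factor $2^m$. This saving is lost gradually between $N=L$ and $N=L^2$.

Third, for the same systems at a fixed horizon, we come within a factor $4^m$ of the optimum in the narrower format of [1], whose states are points of the safe set.

Section II states the problem. Section III treats general systems, and Section IV derives the exact constant. Section V evaluates one bound on a thermostat, and Section VI concludes. Proofs are collected in the Appendix.

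## II. Background

### A. Notation

We write $\phi(x;\mu,\mathcal P)$ for a Gaussian density. The space of polynomials on $\mathbb R^m$ of total degree at most $k$ is $\Pi_k$, and its dimension is $D_k=\binom{k+m}{m}$. Logarithms are natural. Throughout, $0<\varepsilon\le1/2$ and $L=\log(N/\varepsilon)$.

Positive constants $c,C$ may change from line to line. For the results of Section III they depend only on $m$. For those of Section IV they may also depend on the system and on a fixed parameter $\kappa$. They never depend on $\varepsilon$, $k$, the policy or the abstraction, and they depend on $N$ only where $N$ is declared fixed.

### B. System and Safety Problem

The state is $s=(x,q)$, with $x\in\mathbb R^m$ and $q$ one of $N_q$ modes. Inputs come from a finite set. The next mode has law $T_q(\cdot\,|s_n,u_n)$, and
$$x_{n+1}=A(q_{n+1})x_n+g(q_{n+1},u_n)+v_n,\qquad v_n\sim\mathcal N(0,\mathcal V),\quad \mathcal V\succ0. \tag{1}$$
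Let $\tau(s'|s,u)$ be the transition density and $\rho$ the initial law. At each time $n\ge1$ the controller observes $y_n\sim\gamma(\cdot\,|s_n)$. A policy $\pi$ chooses $u_n$ from $y_1,\dots,y_n$.

The safe set is $K=\bigcup_qK_q\times\{q\}$, with each $K_q$ compact. The safety probability is
$$p(\pi)=\int_{s_0,\dots,s_N\in K}\ \int_{y_1,\dots,y_N}\rho(ds_0)\prod_{n=1}^N\tau(s_n|s_{n-1},u_{n-1})\,\gamma(dy_n|s_n)\,ds_n. \tag{2}$$

### C. Finite State Abstractions

**Definition 1.** An *abstraction with $M$ states* has a hidden state $z_n$, which is either in $\{1,\dots,M\}$ or equal to an absorbing failure state. The law of $z_0$ is fixed. For $n\ge1$ the abstraction emits
$$y_n\sim\hat Y(\cdot\,|z_n,u_{n-1}),$$
and once $u_n$ is chosen it moves to
$$z_{n+1}\sim\hat T(\cdot\,|z_n,u_{n-1},y_n,u_n).$$
At $n=0$ the arguments $u_{-1}$ and $y_0$ are absent. The kernels may depend on $n$. We write $\hat p(\pi)$ for the probability of not failing by time $N$.

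The grid model of [1] is the case in which $\hat T$ depends only on $(z_n,u_n)$. Our lower bounds therefore apply to it and to every other model of that form. In the general case the unnormalized law of $z_n$ is still a vector in $\mathbb R^M$ with a linear update. Hence $\alpha$-vector methods apply in dimension $M$, with one set of vectors for each previous input.

**Definition 2.** An abstraction is *$\varepsilon$-accurate* if
$$|\hat p(\pi)-p(\pi)|\le\varepsilon\,p(\pi)\quad\text{for every policy }\pi. \tag{3}$$
It is *sound* if $\hat p(\pi)\le p(\pi)$ for every $\pi$.

By averaging, (3) extends to randomized policies. For a sound $\varepsilon$-accurate abstraction, every computed value is a valid safety certificate, and an optimal abstract policy achieves at least $1-\varepsilon$ times the true optimum.

The criterion must range over policies, since one state can reproduce the single number $\sup_\pi p(\pi)$. The error analysis of [1] also proceeds one policy tree at a time. We use relative error because $p(\pi)$ decays exponentially in $N$.

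**Problem 1.** Find the least number $M(N,\varepsilon)$ of states of an $\varepsilon$-accurate abstraction.

## III. Abstractions of General Systems

### A. Nonnegative Factorizations

The states of an abstraction need not be cells or points. They can index the terms of a factorization of the transition density.

**Lemma 1.** *Let $\hat\tau(s'|s,u)=\sum_{z=1}^Ma_{z,u}(s)b_{z,u}(s')$ on $K\times K$, with bounded nonnegative factors and $\int_K\hat\tau(s'|s,u)\,ds'\le1$. Then there is an abstraction with $M$ states for which $\hat p(\pi)$ is given by (2) with $\hat\tau$ in place of $\tau$.*

Let $R\ge1$ bound the diameters of all the sets $\mathcal V^{-1/2}K_q$ and $\mathcal V^{-1/2}A(q')\bigcup_qK_q$. Put
$$\Psi(R,L)=R\sqrt L+\frac{L}{\log(2+L/R^2)}. \tag{4}$$

**Theorem 1.** *Every system (1), with arbitrary measurable $T_q$, $\gamma$ and $\rho$, has sound $\varepsilon$-accurate abstractions with*

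*(a) at most $N_qD_k$ states, whenever $N\,\mathbb P[\mathrm{Poisson}(mR^2)>k]\le\varepsilon$;*

*(b) at most $CN_q\Psi(R,L)^m$ states.*

Part (a) uses the expansion of [7], centered at a corner so that every term is nonnegative. Part (b) combines it with the trapezoidal rule.

### B. Optimality of the Order

Consider the single-mode system with
$$x_{n+1}=x_n+(2R+1)u_ne_1+v_n,\qquad y_n=x_n+w_n,\qquad u_n\in\{0,1\}.$$
Both noises are standard Gaussian, $x_0\sim\mathcal N(0,R^2I)$, $K=[-R,R]^m$ and $N=3$.

**Theorem 2.** *For this system, if $R\ge1$ and $L\ge C\log 2R$, then $M(3,\varepsilon)\ge c\,\Psi(R,L)^m$.*

For large safe sets, then, the number of states per noise standard deviation and per axis can fall from order $N/\varepsilon$ to order $\sqrt{\log(N/\varepsilon)}$. In general it can fall no further.

## IV. The Exact Number of States

**Assumption 1.** There is one mode, and
$$x_{n+1}=Ax_n+g(u_n)+v_n,\qquad y_n=Hx_n+w_n,\qquad w_n\sim\mathcal N(0,\mathcal W),\quad\mathcal W\succ0 .$$
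The matrices $A$ and $H$ are invertible, $\rho$ is a nondegenerate Gaussian, and $K$ has nonempty interior. There are two inputs, called $0$ and $1$, with $g(0)\ne g(1)$.

Invertibility is also assumed for the Gaussian mixture method of [1]. Define
$$\Lambda=\log\frac{L^3}{\min\{N+L,L^2\}}. \tag{5}$$

**Theorem 3.** *Under Assumption 1, as $L\to\infty$, uniformly in $N\ge4$ and $0<\varepsilon\le1/2$,*
$$M(N,\varepsilon)=\frac{1+o(1)}{m!}\left(\frac L\Lambda\right)^m .$$
*The upper bound is attained by sound abstractions.*

There are three regimes.

| Horizon | Limit of $m!\,M(N,\varepsilon)\big/(L/\log L)^m$ |
|---|---|
| $4\le N\le L$ | $2^{-m}$ |
| $N=L^{\theta+o(1)}$, $1\le\theta\le2$ | $(3-\theta)^{-m}$ |
| $N\ge L^2$ | $1$ |

Both halves of the proof use the factorization
$$\tau(x'|x,u)=a_u(x)E(x,x')b_u(x'),\qquad E=e^{\xi\cdot\zeta}=\sum_{\alpha}\frac{\xi^\alpha\zeta^\alpha}{\alpha!}. \tag{6}$$
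Here $\xi=x+\xi_0$ and $\zeta=A^T\mathcal V^{-1}x'+\zeta_0$, with shifts that make every coordinate at least $1$ on $K$. The functions $a_u,b_u$ are exponentials of quadratic polynomials. On $K\times K$,
$$\sum_{|\alpha|>k}\frac{\xi^\alpha\zeta^\alpha}{\alpha!}=\sum_{j>k}\frac{(\xi\cdot\zeta)^j}{j!}\le C^kk^{-k}. \tag{7}$$

**Lemma 2.** *Let $j\le k$, and let $C_0^{-k}\le w\le C_0^k$ on $K$ for a fixed $C_0$. There is a basis $(p_\alpha)_{|\alpha|\le j}$ of $\Pi_j$ with*
$$\int_Kp_\alpha\,\xi^{\alpha'}w\,dx=\delta_{\alpha\alpha'}\qquad(|\alpha'|\le j).$$
*The coefficients of $p_\alpha$, and its values on $K$, are at most $C^k$ in absolute value. The same holds for $\zeta$ in the variable $x'$.*

### A. Upper Bound

Truncating (6) costs about $k^{-k}$ per step. A policy sees this error only through smooth likelihoods, one before the transition and one after it. We therefore make the error orthogonal to polynomials on both sides. The correction is a skeleton approximation in the sense of [14], arranged so that all factors stay positive.

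**Lemma 3.** *Fix $0<\kappa<1$ and let $d=\lfloor\kappa k\rfloor$. For large $k$ there is a kernel $\hat E$, a sum of $D_k$ products of positive continuous functions of $x$ and of $x'$, such that $|E-\hat E|\le C^kk^{-k}$ on $K\times K$ and*
$$\int_K(E-\hat E)(x,x')P(x)\,dx=0,\qquad\int_K(E-\hat E)(x,x')P(x')\,dx'=0\qquad(P\in\Pi_d).$$

For observations of size at most $Y$, where $\sqrt k\le Y\le k$, each side gains a factor of about $(Y/k)^d$. Observations much larger than $\sqrt{N+L}$ are negligible. This accounts for (5).

### B. Lower Bound

A *plan* of length $T$ is a randomized rule that chooses $T$ successive inputs, using only observations made after its first input. For a plan $P$ and a function $h\ge0$ on $K$, let
$$Ph(x)=\mathbb E\big[h(x_T)\mathbf 1\{x_1,\dots,x_T\in K\}\,\big|\,x_0=x\big].$$
Since $\tau$ is bounded above and below on $K\times K$, there is a constant $C_*$ such that
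$$\max_KPh\le C_*\min_KPh\qquad(T\ge1). \tag{8}$$

**Lemma 4.** *There is $c_0>0$ such that, for every even $T\ge2$, some plans $G$ and $B$ of length $T$ satisfy $G\mathbf 1\ge e^{c_0T}B\mathbf 1$ on $K$.*

A policy that runs the good plan mostly after rare observations makes those observations typical among its safe trajectories. A long horizon thus gives it access to sharply concentrated likelihoods.

To make this precise, put $\eta(y)=H^T\mathcal W^{-1}y$. For $Y\ge1$ let
$$\beta(y)=\frac{e^{-C_1Y^2}}{\phi(y;0,\mathcal W)}\,\mathbf 1\{\|\eta(y)\|_\infty\le Y\},$$
where the constant $C_1$ is large enough that $\beta\le1$. Given $k$ and $T$, take
$$Y^2=\min\{k^2,\ k+c_0T/(4C_1)\}. \tag{9}$$

A *block with test $\chi$*, where $|\chi|\le1$, is the following plan of length $T+2$. Apply input $0$ twice, observing $y$ and $y'$. Then run $G$ with probability $\tfrac12\beta(y)\beta(y')(1+\chi(y,y'))$, and run $B$ otherwise.

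**Lemma 5.** *Fix $0<\kappa<1$, let $k$ be large, and put $d=\lfloor\kappa k\rfloor$. Take any abstraction with $M<D_d$ states. Consider a policy made of an initial plan, a block with test $0$, and a final plan. Either plan may be empty. If the final plan is nonempty, assume $e^{c_0T/2}\ge C_*$. Then some change of the test leaves $\hat p$ unchanged and multiplies $p$ by at least*
$$1+C^{-k}k^{-k}(Y/k)^{2k}.$$

Applying Lemma 5 to successive blocks makes the discrepancies accumulate. This produces the factor $N$ inside $L$.

**Remark 1.** At a fixed horizon, $p(\pi)\ge c^{N+1}$ for all $\pi$, so Theorem 3 also holds for additive error. It even holds if accuracy is required only for randomized policies within a fixed $t\in(0,1]$ of optimal. Indeed, mixing any policy with weight $t/2$ into a $t/2$-optimal one shows that additive error $\varepsilon$ on that class implies additive error at most $4\varepsilon/t$ on all policies.

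### C. Abstractions on Representative Points

The narrower format of [1] loses only a constant factor at fixed horizons. The construction uses quadrature nodes, as in [6].

**Proposition 1.** *Under Assumption 1, fix $N\ge4$. As $\varepsilon\to0$, there is a sound $\varepsilon$-accurate abstraction with at most $(4^m+o(1))M(N,\varepsilon)$ states. Its states are points $z\in K$, its observation law is $\gamma(\cdot\,|z)$, and its transitions depend only on the current state and input.*

## V. Numerical Example

The thermostat of [1] has two modes, $A=0.9833$ and $K=[17.5,22]$. It is computed there with $45$ and $450$ cells per mode. The process noise variance is not stated, and we take it to be $1$.

In the proof of Theorem 1(a), the Poisson mean is then at most $0.9833\cdot4.5^2<20$. With $j>20$ states per mode, the Chernoff bound gives a relative error of at most $Ne^{-20}(20e/j)^j$.

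| Horizon | States per mode | Guaranteed relative error |
|---|---|---|
| $5$ | $50$ | $7\times10^{-7}$ |
| $10^6$ | $62$ | $6\times10^{-7}$ |

These figures are evaluations of the bound. They hold for every sensor and every policy, and the abstract value is never above the true one.

## VI. Conclusion

The polynomial number of grid cells in [1] can be replaced by a polylogarithmic number of states, with a one-sided guarantee. Under Assumption 1 the minimum is now known up to a factor $1+o(1)$, at every horizon $N\ge4$.

Three questions remain open: the leading constant for several modes, the leading constant for singular $A$ or $H$, and whether any part of the factor $4^m$ in Proposition 1 is necessary. Our results count states only. They do not bound the cost of discretizing the observations or of solving the finite problem.

## Appendix

### Proof of Lemma 1

Discard terms with $\int_Kb_{z,u}=0$, and rescale the others so that $\int_Kb_{z,u}=1$. Then $\sum_za_{z,u}\le1$.

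Define a process as follows. Draw $s_0\sim\rho$, and fail if $s_0\notin K$. Given $s_n$ and $u_n$, choose $z_{n+1}=z$ with probability $a_{z,u_n}(s_n)$, and fail with the remaining probability. Then draw $s_{n+1}\sim b_{z_{n+1},u_n}$ and $y_{n+1}\sim\gamma(\cdot\,|s_{n+1})$. The survival probability is (2) with $\hat\tau$.

For $n\ge1$, the pair $(s_n,y_n)$ is independent of the earlier history given $(z_n,u_{n-1})$. Take $\hat Y$ to be the conditional law of $y_n$, and put
$$\hat T(z'|z_n,u_{n-1},y_n,u)=\mathbb E[a_{z',u}(s_n)\,|\,z_n,u_{n-1},y_n].$$
At time $0$ use a single initial state and $\hat T(z'|u)=\int_Ka_{z',u}\,d\rho$. These kernels reproduce the joint law of the $z_n$, $y_n$ and $u_n$ up to failure. ∎

### Proof of Theorem 1

By Lemma 1 and (2), it suffices to find a nonnegative factorization with
$$(1-\varepsilon/N)\,\tau\le\hat\tau\le\tau\quad\text{on }K\times K. \tag{10}$$
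We treat each next mode $q'$ separately and absorb $T_q(q'|s,u)$ into the factor that depends on $s$. This gives the factor $N_q$. Change coordinates so that $\mathcal V=I$, and put $\mu=A(q')x+g(q',u)$.

(a) Let $\xi,\zeta$ be translates of $\mu,x'$ that take values in $[0,R]^m$. Then $\phi(x';\mu,I)=a(x)e^{\xi\cdot\zeta}b(x')$ with $a,b>0$. Keep the $D_k$ terms of degree at most $k$ in the expansion of $e^{\xi\cdot\zeta}$. They are nonnegative. The truncation multiplies the density by $\mathbb P[\mathrm{Poisson}(\xi\cdot\zeta)\le k]$, and $\xi\cdot\zeta\le mR^2$. This gives (10).

(b) If $L\ge R^2$, take $k=\lceil CL/\log(2+L/R^2)\rceil$. For large $C$,
$$\log\frac{k}{emR^2}\ge\tfrac12\log(2+L/R^2).$$
The Poisson tail is then at most $(emR^2/k)^k\le e^{-L}$, and (a) applies.

If $L<R^2$, use the identity
$$\phi(z;\mu,I/2)\,\phi(x';z,I/2)=\phi(x';\mu,I)\,\phi\big(z;\tfrac{\mu+x'}2,I/4\big).$$
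The midpoints $(\mu+x')/2$ lie in a cube of side $R$. Enlarge it by $C\sqrt L$. Sum the identity, with weight $h^m$, over the points of $h\mathbb Z^m$ in the enlarged cube, where $h=c/\sqrt L$.

By Poisson summation, the last factor sums over the whole lattice to $1+O(e^{-\pi^2/(2h^2)})$. The omitted points contribute a Gaussian tail. For suitable constants the total error is at most $e^{-L}/4$. Dividing by $1+e^{-L}/4$ gives (10), with at most $C(R\sqrt L)^m$ terms per mode. ∎

### Proof of Theorem 2

Let $k=\lceil c_1\Psi(R,L)\rceil$, with $c_1$ small, and put $h=R/k$. By taking the constant in the hypothesis large, we may assume $c_1\Psi\ge R$, so that $h\le1$. For $1\le i\le k$ let
$$J_i=[-R+(2i-2)h,\,-R+(2i-1)h].$$
Products of these intervals form $k^m$ boxes.

Set $u_0=u_1=0$. For boxes $\mathbf i,\mathbf j$, let $\pi_{\mathbf{ij}}$ choose $u_2=0$ exactly when $y_1\in\mathbf i$ and $y_2\in\mathbf j$. Let $\pi_*$ always choose $u_2=1$. Put $X_{\mathbf{ij}}=p(\pi_{\mathbf{ij}})-p(\pi_*)$, and define $\hat X$ likewise. Conditioning on $z_2$ shows that $\hat X$ has rank at most $M$. By (3), $\|X-\hat X\|_2\le2\varepsilon k^m$.

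The inputs affect only one coordinate, so $X$ is a Kronecker product of $m$ matrices of the form
$$X^0_{ij}=\int_{J_i}\!\int_{J_j}\!\iint_{[-R,R]^2}\varphi(y-x)f(x)\varphi(x-x')\Delta(x')\varphi(x'-y')\,dx\,dx'\,dy'\,dy.$$
Here $\varphi$ is the standard normal density, and $f\ge c/R$ is a sub-probability density. The function $\Delta$ is a one-step safety probability or, in the first coordinate, a difference of two. In both cases $0.3\le\Delta\le1$. The entries of $X^0$ are nonnegative and sum to at most $1$, so $\|X^0\|_2\le1$.

We use the Karlin–McGregor formula [15]. For increasing sequences $(s_i)$ and $(t_i)$, it states that $\det[\varphi(s_i-t_j)]$ equals $\prod_i\varphi(s_i-t_i)$ times the probability that independent unit-time Brownian bridges from $s_i$ to $t_i$ do not meet.

Widening the gaps between endpoints only moves the bridges apart. For $s_i,t_i\in J_i$, the probability is therefore at least its value at $s_i=t_i=ih$. By Vandermonde's formula, that value is $\prod_{i<j}(1-e^{-(j-i)h^2})$. Moreover,
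$$\sum_{r=1}^k\log\frac1{1-e^{-rh^2}}\le\min\Big\{\frac{\pi^2}{6h^2},\ k\log\Big(e+\frac e{kh^2}\Big)\Big\}.$$

Expand $\det X^0$ by the Cauchy–Binet formula. All determinants in the integrand are nonnegative, so we may restrict the $i$th integration variables to $J_i$. This gives $\det X^0\ge e^{-k\Theta}$, where
$$\Theta=C\Big(\log 2Rk+\min\{k^2/R^2,\ k\log(2+k/R^2)\}\Big).$$
Use the first term of the minimum when $L\le R^2$ and the second otherwise. For small $c_1$ and $L\ge C\log2R$, we obtain $\Theta\le L/(8m)$.

At least $k/2$ singular values of each factor are at least $e^{-2\Theta}$. Hence at least $(k/2)^m$ singular values of $X$ are at least $e^{-L/4}$, which exceeds $2\varepsilon k^m$. It follows that $M\ge(k/2)^m$. ∎

### Proof of Lemma 2

The set $K$ contains a cube. In any fixed affine coordinates, the orthonormal product Legendre polynomials of that cube with degree at most $j$ have coefficients bounded by $C^k$. So the coefficient vector of any $P\in\Pi_j$ has norm at most $C^k\|P\|_{L^2(K,w)}$.

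The Gram matrix $\big[\int_K\xi^\alpha\xi^{\alpha'}w\big]$ therefore has an inverse of norm at most $C^k$. The rows of that inverse are the coefficient vectors of the $p_\alpha$. Since $A$ is invertible, $\zeta$ is also an affine coordinate system. ∎

### Proof of Lemma 3

Let $r$ stand for any quantity bounded by $C^kk^{-k}$ on $K\times K$. Since $d\le\kappa k$, the product $d!\,r$ tends to zero faster than any exponential in $k$.

Remove the terms with $d<|\alpha|\le k$ from $E$, and call the result $F$. By (7),
$$F=\sum_{|\alpha|\le d}\frac{\xi^\alpha\zeta^\alpha}{\alpha!}+r.$$
Let $p_\alpha,q_\alpha\in\Pi_d$ be the bases of Lemma 2 for $\xi$ and $\zeta$, with $w=1$. For multi-indices of degree at most $d$, define
$$f_\alpha(x)=\alpha!\int_KFq_\alpha\,dx'=\xi^\alpha+\alpha!\,r,\qquad \tilde h_\alpha(x')=\alpha!\int_Kp_\alpha F\,dx=\zeta^\alpha+\alpha!\,r,$$
$$\Gamma_{\alpha\alpha'}=\alpha!\,\alpha'!\iint p_\alpha Fq_{\alpha'}=(\delta_{\alpha\alpha'}+S_{\alpha\alpha'})\,\alpha'!,\qquad S_{\alpha\alpha'}=\alpha!\,r.$$

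For large $k$ the absolute row sums of $S$ are at most $1/2$, so $\Gamma$ is invertible. Put $h=\Gamma^{-1}\tilde h$. The vector with entries $t_\alpha=\alpha!\,h_\alpha$ solves $t=\tilde h-St$. Hence $\|t\|_\infty\le C^k$, and therefore $t_\alpha=\zeta^\alpha+\alpha!\,r$.

Since $\xi^\alpha,\zeta^\alpha\ge1$, all $f_\alpha$ and $h_\alpha$ are positive. Also $f_\alpha h_\alpha=\xi^\alpha\zeta^\alpha/\alpha!+r$. Thus $\hat F=\sum_\alpha f_\alpha h_\alpha=f^T\Gamma^{-1}\tilde h$ satisfies $F-\hat F=r$. Furthermore,
$$\alpha!\int p_\alpha\hat F\,dx=(\Gamma h)_\alpha=\tilde h_\alpha,\qquad \alpha!\int\hat Fq_\alpha\,dx'=(f^T\Gamma^{-1}\Gamma)_\alpha=f_\alpha.$$
So $F-\hat F$ annihilates $\Pi_d$ on both sides. Restoring the removed terms to $\hat F$ gives $\hat E$. ∎

### Proof of Theorem 3, Upper Bound

Put $\hat\tau=a_u\hat Eb_u$. Since $E\ge1$, we have $|\hat\tau/\tau-1|\le C^kk^{-k}$. Since $\int_K\tau\le1-c$, Lemma 1 applies for large $k$ and gives $D_k$ states. We assume $k\le L$, which will hold for our choice of $k$.

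*Large observations.* Let $Y=C_2\sqrt{N+L}$, with $C_2\ge1$. In either model, the probability of surviving with some $\|y_n\|>Y$ is at most $CNe^{-cY^2}$. Every policy has $p(\pi)\ge c^{N+1}$. For large $C_2$, that probability is therefore at most $\varepsilon p(\pi)/8$.

*Bounded observations.* Fix observations of norm at most $Y$. For a deterministic policy they determine the inputs. Let $j_n$ be the integral over the states in (2) when the first $n$ kernels are $\hat\tau$ and the others are $\tau$. We claim that
$$|j_{n+1}/j_n-1|\le s:=C^kk^{-k}\min\{1,Y/k\}^{2d}. \tag{11}$$

This is immediate if $Y\ge k$, so suppose $Y<k$. Collect the factors on the two sides of the next kernel:
$$j_n=\iint F_-(x)\,E\,F_+(x'),\qquad j_{n+1}=\iint F_-(x)\,\hat E\,F_+(x').$$
Up to a positive scalar, each $F_\pm$ has on $K$ the form
$$e^{Q(x)+\eta\cdot x}\Big(\int e^{\lambda\cdot x}\,\nu(d\lambda)+O(C^kk^{-k})\Big).$$
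Here $Q$ is one of finitely many quadratic polynomials, $\|\eta\|\le CY$, and $\nu$ is a probability measure on a fixed bounded set. The bracket comes from the adjacent transition, and its error term appears when that transition uses $\hat E$. At the two ends of the horizon the bracket is $1$. In particular, $F_\pm\ge e^{-CY}\ge C^{-k}$ on $K$.

Without its error term, $F_\pm$ is entire. It is bounded by $e^{C(t^2+Yt)}$ on the complex ball of radius $t\ge1$. Take $t=Ck/Y$, with $C$ at least $2$ and at least twice $\max_K\|x\|$. Since $Y^2\ge k$, the bound is $C^k$. By Cauchy's estimate, $F_\pm$ is within $C^k(Y/k)^d$ of some $P_\pm\in\Pi_d$ on $K$. This also absorbs the error term.

Lemma 3 now gives
$$j_n-j_{n+1}=\iint(F_--P_-)(E-\hat E)(F_+-P_+).$$
In the same normalization $j_n\ge C^{-k}$, and (11) follows.

*Choice of $k$.* Fix $\delta>0$, take $k=\lceil(1+\delta)L/\Lambda\rceil$, and choose $\kappa$ with $\kappa(1+\delta)>1$. Since $\log L\le\Lambda\le2\log L$,
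$$\log\frac{k^3}{\min\{Y,k\}^2}=\Lambda+O(\log\log L).$$
Hence $\log(1/s)\ge(\kappa(1+\delta)-o(1))L$, and $Ns\le\varepsilon/16$ for large $L$. Integrating over the observations gives $|\hat p/p-1|\le\varepsilon/4$.

Dividing the initial safe mass by $1+\varepsilon/4$ makes the abstraction sound and keeps it $\varepsilon$-accurate. Finally $D_k=(1+o(1))k^m/m!$, and $\delta$ is arbitrary. ∎

### Proof of Lemma 4

Let $\mathcal H=\{h\in L^\infty(K):1/C_*\le h\le1\}$. For $h\in\mathcal H$ put
$$\Delta_h(x)=\int_K\big(\tau(x'|x,1)-\tau(x'|x,0)\big)h(x')\,dx'.$$
Suppose $\Delta_h=0$ on $K$. By analyticity and the invertibility of $A$, the convolution of $h\mathbf 1_K$ with the noise density would have period $g(1)-g(0)$. That convolution is positive and vanishes at infinity, so this is impossible.

The map $h\mapsto\Delta_h$ is continuous from the weak* compact set $\mathcal H$ to $C(K)$. Its image is therefore compact, and $\int_K\Delta_h^2\ge c$ on $\mathcal H$.

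For a bounded function $\sigma$ of the observation, let $\bar\sigma(x)=\mathbb E[\sigma(Hx+w)]$. Because $H$ is invertible, the functions $\bar\sigma$ include all trigonometric polynomials, which are dense in $C(K)$. By compactness, finitely many $\bar\sigma$ approximate every $\Delta_h$ to any prescribed accuracy. After a common rescaling, each $h\in\mathcal H$ therefore has a $\sigma$ with $|\sigma|\le1$ and
$$\int_K\tau(x_1|x,0)\,\Delta_h(x_1)\,\bar\sigma(x_1)\,dx_1\ge2c'\qquad(x\in K),$$
where $c'>0$ does not depend on $h$.

Let $B_2$ apply input $0$, and then $0$ or $1$ with equal probability. Let $G_h$ apply input $0$, observe $y$, and then apply $1$ with probability $(1+\sigma(y))/2$ and $0$ otherwise. Then
$$G_hh\ge B_2h+c'\ge(1+c')B_2h.$$

Let $B$ repeat $B_2$. Build $G$ backward, each time prefixing the plan $G_h$ for which $h$ is the value of the part already built, divided by its maximum. By (8), this $h$ lies in $\mathcal H$. Induction gives $G\mathbf 1\ge(1+c')^{T/2}B\mathbf 1$. ∎

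### Proof of Lemma 5

Let $h$ be the value of the final plan, with $h=1$ if that plan is empty. Lemma 4 and (8) give $Bh\le e^{-c_0T/2}Gh$. So $\Delta=Gh-Bh$ lies between $c\max Gh$ and $\max Gh$ on $K$.

Let $f$ be the density on $K$ of the state at the block's first observation, jointly with survival until then. As in (8), $\min f\ge c\max f$. Put
$$\lambda=e^{-2C_1Y^2}\max f\cdot\max Gh.$$

*The true effect of a test.* We have $\gamma(y|x)=\phi(y;0,\mathcal W)e^{\eta\cdot x}\gamma_1(x)$ for a fixed positive continuous function $\gamma_1$. Regard functions of $y$ as functions of $\eta$. Then
$$\int\beta\chi_1\,\gamma(y|x)\,dy=c\,e^{-C_1Y^2}\gamma_1(x)\,\tilde\chi_1(x),\qquad \tilde\chi_1(x)=\int_{\|\eta\|_\infty\le Y}\chi_1(\eta)e^{\eta\cdot x}\,d\eta.$$
By (6), the test $\chi=\chi_1(y)\chi_2(y')$ changes $p$ by
$$\lambda\iint_{K\times K}\tilde\chi_1(x)\,w_1(x)\,E(x,x')\,w_2(x')\,\tilde\chi_2(x')\,dx\,dx', \tag{12}$$
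where $c\le w_1,w_2\le C$ and neither weight depends on $\chi$.

With test $0$, the same computation and (9) give
$$p\le C\max f\cdot\max Gh\,\big(e^{-c_0T/2}+e^{-2C_1Y^2}e^{CY}\big)\le C^k\lambda. \tag{13}$$

*Tests that produce polynomials.* Let $\psi$ be the density of a sum of $k+1$ independent vectors uniform on $[-\ell,\ell]^m$, where $\ell=Y/(k+1)<1$. It is supported in $\|\eta\|_\infty\le Y$, and $1\le\tilde\psi\le C^k$ on $K$.

Differentiating one uniform factor gives a measure of total variation $1/\ell$. After at most $k$ derivatives, at least one factor remains undifferentiated. So if $P\in\Pi_k$ has coefficients bounded by $C^k$, then
$$\|P(-\partial)\psi\|_\infty\le C^k(k/Y)^k,\qquad \int\big(P(-\partial)\psi\big)(\eta)\,e^{\eta\cdot x}\,d\eta=P(x)\tilde\psi(x).$$

Let $p_\alpha,q_\alpha\in\Pi_k$ be the bases of Lemma 2 for $\xi$ and $\zeta$, with $j=k$ and weights $w_1\tilde\psi$ and $w_2\tilde\psi$. For $|\alpha_0|\le d$ and $t\in\mathbb R^{D_d}$ with $\|t\|_\infty\le1$, set
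$$\chi_1=\vartheta\,p_{\alpha_0}(-\partial)\psi,\qquad\chi_2=\vartheta\sum_{|\alpha|\le d}t_\alpha\,q_\alpha(-\partial)\psi,\qquad\vartheta=C^{-k}(Y/k)^k.$$
For a suitable $C$, both functions are bounded by $1$. By duality and (7), the change (12) equals
$$\lambda\vartheta^2\Big(\frac{t_{\alpha_0}}{\alpha_0!}+O(C^kk^{-k})\Big). \tag{14}$$

*The effect in the abstraction.* Let $z$ be the abstract state that emits $y'$. The input preceding $y'$ is always $0$. So, given $z$, the joint law of $y'$ and final survival under either continuation is independent of the earlier history.

The change in $\hat p$ therefore has the form $\sum_{z=1}^M\ell_z(\chi_1)\,\ell'_z(\chi_2)$, for linear functionals $\ell_z$ and $\ell'_z$. Since $M<D_d$, some $t\ne0$ makes every $\ell'_z(\chi_2)$ vanish. Scale $t$ and choose $\alpha_0$ so that $t_{\alpha_0}=\|t\|_\infty=1$. Then $\hat p$ is unchanged.

Since $1/\alpha_0!\ge k^{-\kappa k}$, the quantity (14) is at least $\lambda\vartheta^2k^{-k}$ for large $k$. Dividing by (13) completes the proof. ∎

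### Proof of Theorem 3, Lower Bound

Fix $0<\delta<1$, and put
$$\kappa=1-\delta,\qquad k=\lfloor(1-\delta)L/\Lambda\rfloor,\qquad d=\lfloor\kappa k\rfloor.$$
Suppose that an $\varepsilon$-accurate abstraction has fewer than $D_d$ states.

Let $T$ be the largest even integer not exceeding $\min\{N-2,L^2\}$, and let $J=\lfloor N/(T+2)\rfloor$. For large $L$ we have $T\ge2$ and $J\ge N/(4L^2)$. If $J\ge2$, then $T\ge L^2-2$, so the condition on $T$ in Lemma 5 holds.

Let $\pi$ apply input $0$ for the first $N-J(T+2)$ steps, and then run $J$ blocks with test $0$. Apply Lemma 5 to the blocks one at a time, from last to first. The resulting policy $\pi'$ satisfies
$$\hat p(\pi')=\hat p(\pi),\qquad p(\pi')\ge(1+s)^Jp(\pi),\qquad s=C^{-k}k^{-k}(Y/k)^{2k}.$$

By (3), $(1+s)^J\le(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Hence $Js\le4\varepsilon$, and
$$\log(1/s)\ge L-O(\log L).$$
On the other hand, (9) gives $\log(k^3/Y^2)=\Lambda+O(\log\log L)$. Therefore
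$$\log(1/s)=k\log(k^3/Y^2)+O(k)=(1-\delta+o(1))L.$$

These two estimates are incompatible for large $L$. Thus $M(N,\varepsilon)\ge D_d\ge d^m/m!$, and $\delta$ is arbitrary. ∎

### Proof of Proposition 1

Tchakaloff's theorem [16] provides at most $D_k$ points $z\in K$, with weights $\omega_z>0$, that integrate $\Pi_k$ exactly over $K$. Use initial masses $\rho(z)\omega_z$ and transition probabilities $\tau(z'|z,u)\omega_{z'}$. Their sums converge uniformly to numbers at most $1-c$, so they are admissible for large $k$.

Let $F_\pi$ be the joint density of $\mathbf x=(x_0,\dots,x_N)$ under $\pi$. Then $p(\pi)=\int_{K^{N+1}}F_\pi$, and $\hat p(\pi)$ is the product quadrature rule applied to $F_\pi$.

The function $F_\pi$ is an integral, over the observations, of exponentials of quadratics in $\mathbf x$ with a fixed Hessian. It is therefore entire, and uniformly in $\pi$,
$$|F_\pi(\mathbf x+i\mathbf x')|\le e^{C\|\mathbf x'\|^2}F_\pi(\mathbf x)\le Ce^{C\|\mathbf x'\|^2}.$$
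Cauchy's estimate at radius $\sqrt k$ shows that its Taylor polynomial of degree $k$ has error at most $C^kk^{-k/2}$ on $K^{N+1}$. The product rule integrates that polynomial exactly and has positive weights. Since $p\ge c$, we get $|\hat p/p-1|\le C^kk^{-k/2}$.

A choice $k=(2+o(1))L/\log L$ makes this at most $\varepsilon/4$. Rescaling the initial mass gives soundness, as before. For fixed $N$ we have $\Lambda=(2+o(1))\log L$, so Theorem 3 gives $D_k=(4^m+o(1))M(N,\varepsilon)$. ∎
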